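# The Error of the Hardest One-Dimensional Subproblem in Minimax Estimation of a Squared Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Gijbels bounded the minimax risk of a quadratic functional in Gaussian white noise from below by the risk of estimating a bounded squared normal mean. For the squared norm, we determine how much this bound misses as the noise level $\sigma$ tends to zero. On a Sobolev ellipsoid of smoothness $s>1/4$, the error is asymptotic to a constant times $\sigma^{4-2/(2s+1)}$, and the constant is the value of a concave variational problem. On Sobolev ellipsoids, the one-dimensional problem gives the second order term of the minimax risk if and only if $s>1/4$. On a symmetric convex body in $\mathbb R^d$, the error is $2(d-1)\sigma^4(1+o(1))$, whatever the shape of the body.

*AMS subject classification.* Primary 62C20. Secondary 62G05, 62G20.

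*Key words and phrases.* Airy function; ellipsoids; hardest one-dimensional subproblems; least favorable priors; quadratic functionals; second order minimax risk.

## 1 Introduction

Suppose that we observe
$$Y_j=x_j+\sigma Z_j,\qquad j=1,2,\dots,\tag{1.1}$$
with independent standard normal $Z_j$, and wish to estimate $\|x\|^2=\sum x_j^2$. The vector $x$ lies in a known compact convex set $\Sigma\subset\ell_2$, symmetric about the origin and scaled so that $\max_\Sigma\|x\|=1$. The minimax risk is
$$R(\Sigma,\sigma)=\inf_T\sup_{x\in\Sigma}E\big(T(Y)-\|x\|^2\big)^2=\sigma^4R(\Sigma/\sigma,1).\tag{1.2}$$

Let $\rho(a)$ be the minimax risk for estimating $\theta^2$ from one $N(\theta,1)$ observation when $|\theta|\le a$. Fan and Gijbels (1992) proved that $\rho(a)\sim4a^2$. By confining $x$ to a segment through the origin, they also obtained a lower bound for quadratic functionals, which here reads $R(\Sigma,\sigma)\ge\sigma^4\rho(1/\sigma)$. We ask how much this reduction to one dimension loses, and therefore study
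$$\Delta(\Sigma,\sigma)=R(\Sigma,\sigma)-\sigma^4\rho(1/\sigma).\tag{1.3}$$

Our main examples are the ellipsoids
$$\Sigma=\Big\{x:\sum\alpha_jx_j^2\le1\Big\},\qquad 1=\alpha_1\le\alpha_2\le\cdots.\tag{1.4}$$
In Section 2 we show that, if $\alpha_j\sim Aj^{2s}$ with $s>1/4$, then
$$\Delta(\Sigma,\sigma)\sim K_s\,A^{-1/(2s+1)}\,\sigma^{4-2/(2s+1)}.$$
This is of the order of $\sigma^2$ times the risk of estimating the whole vector $x$ (Pinsker, 1980). It is of smaller order than the familiar nonparametric term $\sigma^{16s/(4s+1)}$ of quadratic functional estimation. In Section 3 we deduce the second order term of $R(\Sigma,\sigma)$, and treat other ellipsoids and finite-dimensional bodies.

The rate has a simple explanation. A least favorable $x_1$ stays at a distance of order $\sigma^{2/3}$ from $\pm1$. This leaves room for $N$ further coordinates of size $\sigma^{4/3}$, where $N\alpha_N\asymp\sigma^{-2}$. If their sizes vary suitably with $x_1$, each adds up to $2\sigma^4$ to the Bayes risk.

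For $s>1/4$ the relation $R(\Sigma,\sigma)\sim4\sigma^2$, that is $\Delta=o(\sigma^2)$, is well known. For this first order theory see Bickel and Ritov (1988), Donoho and Nussbaum (1990), Fan (1991), Laurent and Massart (2000) and Cai and Low (2005). We know of no published determination of a further term on these ellipsoids.

A neighboring subject is second order minimaxity, which Levit (1980) and Bickel (1981) developed for a bounded normal mean. Our Lemma 1 is an application of their method. Sudijono, Dobriban and Tchetgen Tchetgen (2026) found an Airy term by that method in a problem on randomized experiments. Corrections of Pinsker type occur in semiparametric shift and period estimation; see Dalalyan, Golubev and Tsybakov (2006) and Castillo (2007). Priors with random signs are standard for quadratic functionals (Bickel and Ritov, 1988; Fan, 1991). Here their amplitudes depend on the leading coordinate, and both bounds are compared with the exact value of $\rho$.

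We treat only the unweighted squared norm. The upper bounds use least favorable priors, so they do not provide an explicit estimator.

## 2 Main result

Let $-z_0$, with $z_0=2.338\ldots$, be the largest zero of the Airy function. Let $p$ be the probability density on $(0,\infty)$ proportional to $\mathrm{Ai}^2(2^{-1/3}t-z_0)$. It is smooth and positive, $p(t)=O(t^2)$ at zero, and $p$ and $p'$ decay faster than exponentially. It is classical that
$$\mu:=2^{4/3}z_0=\min\Big\{\int_0^\infty(4u'^2+2tu^2)\,dt:\ u\in H_0^1(0,\infty),\ \int u^2=1\Big\},\tag{2.1}$$
and that the minimum is attained only at $\pm\sqrt p$. Put
$$\Phi(w)=\int_0^\infty(4p'w-2pw'^2)\,dt,$$
and let $\mathcal C$ be the set of nonnegative functions in $C_c^\infty(0,\infty)$.

Call $W(y,t)=\sum_k1_{I_k}(y)W_k(t)$ *admissible* if the sum is finite, the $I_k$ are disjoint bounded intervals of positive length in $(0,\infty)$, bounded away from zero, each $W_k\in\mathcal C$, and
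$$\int_0^\infty y^{2s}W(y,t)\,dy\le2t\qquad\text{for all }t>0.$$
Define
$$K_s=\sup_{W\text{ admissible}}\ \int_0^\infty\Phi\big(W(y,\cdot)\big)\,dy.$$

**Theorem 1.** *Let $\Sigma$ be the ellipsoid (1.4), with $\alpha_j\sim Aj^{2s}$, $A>0$ and $s>1/4$. Then $0<K_s<\infty$ and, as $\sigma\to0$,*
$$R(\Sigma,\sigma)=\sigma^4\rho(1/\sigma)+K_sA^{-1/(2s+1)}\sigma^{4-2/(2s+1)}(1+o(1)).$$

**Proof.** We begin with some properties of $\Phi$. By concavity, $\Phi(\lambda w)\ge\lambda\Phi(w)$ for $0\le\lambda\le1$.

Suppose that $0\le w\le C(1+t)$ and $w'\in L^2(p)$. Multiply $w$ by a cutoff which equals one on $[2/i,i]$ and vanishes outside $[1/i,i+1]$, and convolve with a sufficiently narrow even kernel. This gives $w^{(i)}\in\mathcal C$ with $\Phi(w^{(i)})\to\Phi(w)$. Indeed, the derivative of the cutoff near zero contributes only $O(i^2\int_0^{2/i}p)=O(1/i)$.

For $w\in\mathcal C$ we have $\Phi(w)=-\int p(4w'+2w'^2)\le2$, while $\Phi((L-t)_+)=2\int_0^Lp$. Hence
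$$\sup_{w\in\mathcal C}\Phi(w)=2.\tag{2.2}$$
By scaling, we may fix $w_0\in\mathcal C$ with $w_0(t)\le2t$ and $\Phi(w_0)>0$. Taking $W=1_{[1/2,1]}(y)w_0(t)$ shows that $K_s>0$. Using $\Phi\le2$ for $y\le1$ and $\Phi(w)\le4\int|p'|w$ for $y>1$ gives $K_s\le2+8\int t|p'|$.

From now on the noise level is one, and
$$a=1/\sigma,\quad h=a^{1/3},\quad\Theta=a\Sigma,\quad\Delta_a=R(\Theta,1)-\rho(a),\quad\xi(u)=\frac{a^2-u^2}{2h^4}.$$
Thus $\Delta(\Sigma,\sigma)=\sigma^4\Delta_a$. By the minimax theorem (Wald, 1950), on each of our compact parameter sets there is a least favorable prior, whose Bayes risk equals the minimax risk. On $[-a,a]$ it may be taken symmetric.

We use two statements, valid for any $\Sigma$ as in Section 1.

**(L)** Let $1\le n\le h^4$, and let $w_2,\dots,w_{n+1}$ belong to a fixed finite subset of $\mathcal C$. Suppose that $\Theta$ contains all the vectors
$$\Big(u,\ \pm h^{-1}\sqrt{w_2(\xi(u))},\dots,\pm h^{-1}\sqrt{w_{n+1}(\xi(u))},0,\dots\Big),\qquad|u|\le a.$$
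Then, with $C$ depending only on the finite subset,
$$\Delta_a\ge\sum_j\Phi(w_j)-o(n)-Cn^2h^{-4}.$$
For the ellipsoid (1.4), the inclusion holds if
$$\sum_{j=2}^{n+1}\alpha_jw_j(t)\le2a^2t\qquad\text{for all }t>0.\tag{2.3}$$

**(U)** Fix $s>1/4$, $0<\epsilon\le1$ and an integer $m\ge0$. Let $N\to\infty$ with $N=o(h^4)$. Put $J=\lfloor\epsilon N\rfloor$ and $\xi=(a^2-\sum_{j\le J}\theta_j^2)/(2h^4)$. Suppose that, for large $a$ and all $\theta\in\Theta$,
$$\frac{h^2}{N}\sum_{j>Ny}\theta_j^2\le C_1\,\xi\,y^{-2s},\qquad y\ge\epsilon.\tag{2.4}$$
Let $y_k=\epsilon(1+\epsilon)^k$ and, for $1\le k\le m$,
$$I_k=(y_{k-1},y_k],\qquad\omega_k=\frac{h^2}{N|I_k|}\sum_{j/N\in I_k}\theta_j^2.$$
Draw $\theta$ from a least favorable prior on $\Theta$. Then every sequence $a\to\infty$ has a subsequence along which $(\xi,\omega_1,\dots,\omega_m)$ converges in law, the limit of $\xi$ has density $p$, and
$$\limsup\frac{\Delta_a}{N}\le2\epsilon+4C_1y_m^{-2s}\int t|p'|+\sum_{k=1}^m|I_k|\Psi(W_k).\tag{2.5}$$
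Here $W_k(t)=E(\omega_k\mid\xi=t)$ under the limit law, and
$$\Psi(w)=\inf_{\varphi\in C_c^\infty(0,\infty)}\int\big\{2p\varphi^2+4w\,(p-p\varphi)'\big\}\,dt.$$

Granting these, take $N=(a^2/A)^{1/(2s+1)}$. Since $s>1/4$, we have $N=o(h^4)$. We must show that $\Delta_a/N\to K_s$.

Let $W$ be admissible, let $0<\lambda<1$, and put $w_j=\lambda W(j/N,\cdot)$. On each interval $I$ occurring in $W$,
$$\sum_{j/N\in I}\alpha_j\sim a^2\int_Iy^{2s}dy,$$
so (2.3) holds for large $a$. Now (L), with $n=O(N)$, gives $\liminf\Delta_a/N\ge\lambda\int\Phi(W(y,\cdot))\,dy$. Hence $\liminf\Delta_a/N\ge K_s$.

For the converse, note that $\alpha_j\ge1$ implies
$$\sum_{j>J}\alpha_j\theta_j^2\le2h^4\xi.\tag{2.6}$$
Since $AN^{2s}=h^6/N$, condition (2.4) holds with $C_1=3$. Choose $m$ with $y_m^{-2s}\le\epsilon$, and apply (U) to a sequence along which $\Delta_a/N$ tends to its upper limit. By (2.6),
$$\sum_ky_{k-1}^{2s}|I_k|W_k(t)\le2t\qquad\text{a.e.}\tag{2.7}$$

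Each $\Psi(W_k)$ is at most $4\int p'W_k<\infty$. None equals $-\infty$, by (2.5) and $\Delta_a\ge0$. Therefore $\varphi\mapsto\int W_k(p\varphi)'$ is bounded on $L^2(p)$. By the Riesz theorem, $W_k$ has a weak derivative in $L^2(p)$, and completing the square gives $\Psi(W_k)=\Phi(W_k)$.

Approximate all the $W_k$ as at the start of the proof, with a common cutoff and kernel. This preserves (2.7), because an even kernel preserves the linear function $2t$. Thus $(1+\epsilon)^{-2s}\sum_k1_{I_k}W_k^{(i)}$ is admissible, and
$$\sum_k|I_k|\Phi(W_k)\le(1+\epsilon)^{2s}K_s.$$
Insert this in (2.5) and let $\epsilon\to0$. We obtain $\limsup\Delta_a/N\le K_s$.

Statements (L) and (U) are proved in Lemmas 3 and 4, after two lemmas on the one-dimensional problem. □

Let $\vartheta$ have a symmetric prior $\pi=\pi_a$ on $[-a,a]$. Let $X=\vartheta+Z$, with $Z\sim N(0,1)$ independent of $\vartheta$, and write $\xi=\xi(\vartheta)$. A subscript $x$ on $E$, Var or Cov denotes conditioning on $X=x$. By Jensen's inequality, each $E_X|Z|^k$ is bounded in every $L^q$, uniformly in $\pi$ and $a$.

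The Bayes estimate of $\vartheta^2$ is
$$\delta(X)=X^2+1+D,\qquad D=E_X(Z^2-1-2XZ).$$
The Bayes risk is $B(\pi)=E(X^2+1-\vartheta^2)^2-ED^2$, that is,
$$B(\pi)=4a^2+6-h^4\mathcal E(\pi),\qquad\mathcal E(\pi)=8E\xi+h^{-4}ED^2.\tag{2.8}$$
We call the priors $\pi_a$ *nearly least favorable* if $\limsup\mathcal E(\pi_a)\le4\mu$.

**Lemma 1.** *We have $\rho(a)=4a^2-(4\mu+o(1))h^4$. For nearly least favorable priors, $\xi$ converges in law to the density $p$, and in probability*
$$h^{-2}D+2\frac{p'(\xi)}{p(\xi)}\to0,\qquad E_XZ\to0,\qquad E_XZ^2\to1.$$

**Proof.** Take $u\in C_c^\infty(0,\infty)$ with $\int u^2=1$, and use the prior $\vartheta=a-ht$, where $t$ has density $u^2$. The van Trees inequality (Gill and Levit, 1995) gives
$$\rho(a)\ge\frac{4(a-h\int tu^2)^2}{1+4h^{-2}\int u'^2}=4a^2-4h^4\int(4u'^2+2tu^2)+O(h^2).$$
By (2.1) and (2.8), least favorable priors are nearly least favorable.

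Now consider any nearly least favorable priors. Since $E\xi$ is bounded, we may pass to a subsequence along which $\xi$ has a limit law $\nu$ on $[0,\infty)$. Note that $\xi(X)-\xi\to0$ in probability.

For $\varphi\in C_c^\infty(\mathbb R)$ put $\psi(x)=\varphi(\xi(x))$. Gaussian integration by parts gives
$$E\{D\psi(X)\}=E\{(Z^2-3)\psi(X)-2X\psi'(X)\}=2h^{-4}E\{X^2\varphi'(\xi(X))\}+O(1).$$
On the support of $\psi$ we have $X^2=h^6+O(h^4)$, and $h^{-2}D$ is bounded in $L^2$. Hence
$$E\{h^{-2}D-\varphi(\xi)\}^2=h^{-4}ED^2-\int(4\varphi'-\varphi^2)\,d\nu+o(1).\tag{2.9}$$

The supremum over $\varphi$ of the last integral is $4I(\nu)$, where $I$ is Fisher information. It is finite only if $\nu$ has a density $u^2$ with $u\in H^1(\mathbb R)$, and then $I(\nu)=4\int u'^2$ (Huber, 1981, Chapter 4). Consequently
$$4\mu\ge\limsup\mathcal E\ge\liminf\mathcal E\ge8\int t\,d\nu+4I(\nu)\ge4\mu,$$
the last step by (2.1). So $\mathcal E\to4\mu$, which gives the expansion of $\rho$. Moreover $\nu$ has density $p$, and $h^{-4}ED^2\to4I(\nu)$.

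The limit of (2.9) is therefore $\int(\varphi+2p'/p)^2p$. This can be made arbitrarily small, which proves the assertion about $D$.

Let $\beta_1,\beta_2,\beta_3$ be the conditional means of $Z$, $Z^2-1$ and $Z^3-3Z$, as functions of $x$. Since $D=\beta_2-2X\beta_1=O_P(h^2)$ and $|X|/a\to1$, we have $\beta_1\to0$ in probability, and hence in $L^2$. Differentiation gives $\beta_2'=\beta_1\beta_2-\beta_3$. Thus
$$E\beta_2^2=E\{(Z^2-1)\beta_2(X)\}=E\{Z\beta_2'(X)\}=E\{\beta_1(\beta_1\beta_2-\beta_3)\}\to0.\qquad□$$

The next lemma allows a block of coordinates to be replaced by a single one. Let $U$ be independent of $(\vartheta,Z)$ and distributed as $\chi^2_{J-1}-(J-1)$, and put $S=X^2+U$.

**Lemma 2.** *Let $G=\delta(\sqrt{S_+})-\delta(X)$. For every symmetric prior,*
$$E\{G(\delta(X)-\vartheta^2)\}=0,\qquad EG^2\le C(J-1),$$
*where $C$ is an absolute constant. If the priors are nearly least favorable and $J\le h^4$, then $EG^2=2(J-1)(1+o(1))$.*

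**Proof.** The first assertion holds because $G$ is a function of $(X,U)$ and $E(\vartheta^2\mid X,U)=\delta(X)$.

Put $\zeta(x)=\log E_xe^{(x-\vartheta)^2/4}$. Then $\zeta\ge0$ and $Ee^{\zeta(X)}=\sqrt2$, so all moments of $\zeta(X)$ are bounded by absolute constants. Both $\delta$ and $\zeta$ are even.

Fix $x\ge0$, and write $\zeta=\zeta(x)$ and $z=x-\vartheta$. The posterior at $y=x+\eta$ is the posterior at $x$ tilted by $e^{-\eta z}$. Bounding the denominator below by Jensen's inequality,
$$E_ye^{z^2/8}=\frac{E_xe^{z^2/8-\eta z}}{E_xe^{-\eta z}}\le\frac{e^{2\eta^2+\zeta}}{e^{-\eta^2-\zeta}}.$$
It follows that
$$E_y|y-\vartheta|^k\le C_k(1+\eta^2+\zeta)^{k/2}.\tag{2.10}$$

We claim that
$$|\delta(y)-\delta(x)|\le C(1+\zeta)^2|y^2-x^2|,\qquad y\ge0.\tag{2.11}$$
If $|\eta|\ge1$, apply (2.10) and the bound
$$|\delta(v)-v^2|\le2vE_v|v-\vartheta|+E_v(v-\vartheta)^2$$
at $v=x$ and $v=y$. This proves (2.11), since $|y^2-x^2|=|\eta|(x+y)\ge\eta^2$.

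If $|\eta|<1$, let $v$ lie between $x$ and $y$. By (2.10),
$$\delta'(v)=\mathrm{Cov}_v(\vartheta^2,\vartheta)=2v\,\mathrm{Var}_v\vartheta+O\big((1+\zeta)^{3/2}\big).\tag{2.12}$$
So $|\delta'(v)|\le Cv(1+\zeta)^2$ when $v\ge1$. The same bound holds when $v<1$, because $\delta'(0)=0$ and $|\delta''(t)|\le CE_t\vartheta^4\le C(1+\zeta)^2$ for $0\le t\le1$. Integration proves (2.11).

Thus $|G|\le C(1+\zeta(X))^2|U|$, which gives the bound on $EG^2$.

For the last assertion let $J\ge2$. In probability, $|X|\to\infty$ and $\sqrt{S_+}-|X|\to0$. By Lemma 1, $\mathrm{Var}_X\vartheta\to1$. The derivative of $\mathrm{Var}_v\vartheta$ in $v$ is a third central moment, which is controlled by (2.10). Hence (2.12) shows that $G/U\to1$ in probability, and by (2.11) also in $L^4$. Since $EU^2=2(J-1)$ and $EU^4\le C(J-1)^2$, the result follows. □

**Lemma 3.** *Statement (L) holds.*

**Proof.** Draw $\vartheta$ from a symmetric least favorable prior on $[-a,a]$. For real $u$ put
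$$v_j(u)=h^{-2}w_j(\xi(u)),\qquad\bar v=\sum_jv_j.$$
Let $\theta_1=\vartheta$ and $\theta_j=\pm\sqrt{v_j(\vartheta)}$ for $2\le j\le n+1$, with independent fair signs. Write $X=Y_1$ and $Y'=(Y_2,\dots,Y_{n+1})$. The target is $\tau=\vartheta^2+\bar v(\vartheta)$. We have
$$v_j'(u)=-uh^{-6}w_j'(\xi(u)),\qquad|v_j^{(k)}|\le Ch^{-2-k}\quad(k=0,1,2).\tag{2.13}$$
The Bayes risk equals $E\,\mathrm{Var}_X\tau-\Gamma$, where
$$\Gamma=E\{E(\tau\mid X,Y')-E_X\tau\}^2.$$

For the first term,
$$E\,\mathrm{Var}_X\tau\ge\rho(a)+2E\big[(\delta(X)-\vartheta^2)(\bar v(X)-\bar v(\vartheta))\big].$$
In $L^2$, the first factor is $2\vartheta Z+O(h^2)$ and the second is $\bar v'(\vartheta)Z+O(nh^{-4})$. By (2.13) and Lemma 1,
$$E\,\mathrm{Var}_X\tau\ge\rho(a)+4E\{\vartheta\bar v'(\vartheta)\}-O(n/h)=\rho(a)+4\sum_j\int p'w_j-o(n).\tag{2.14}$$

Given $\vartheta=u$, the density of $Y'$ with respect to the standard Gaussian measure $P_0$ is
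$$L_u=\prod_jg(v_j(u),y_j),\qquad g(v,y)=e^{-v/2}\cosh(y\sqrt v).$$
By the inequalities of Cauchy–Schwarz and Jensen,
$$\Gamma=E\int\frac{\mathrm{Cov}_X(\tau,L_\vartheta)^2}{E_XL_\vartheta}\,dP_0\le E\Big[\mathrm{Var}_X\tau\int E_X(L_\vartheta-L_X)^2\,E_X(1/L_\vartheta)\,dP_0\Big].\tag{2.15}$$

For $0\le v\le1$ we have $g\ge e^{-1/2}$ and $|\partial_v^kg|\le Ce^{2|y|}$ for $k\le2$. Also $g(0,y)=1$ and $\partial_vg(0,y)=(y^2-1)/2$. Let $g$ and $\tilde g$ correspond to two values of $v$ of size $O(h^{-2})$. Integrating against the standard normal law, we get
$$\int\frac{g^2}{\tilde g}=1+\int\frac{(g-\tilde g)^2}{\tilde g}=1+O(h^{-4}),$$
$$\int\frac{g\,\partial_vg}{\tilde g}=O(h^{-2}),\qquad\int\frac{(\partial_vg)^2}{\tilde g}=\frac12+O(h^{-2}).$$
Expand the square of $\partial_uL_u$ and use $n\le h^4$. Uniformly in $u$ and $u'$, this gives
$$\int\frac{(\partial_uL_u)^2}{L_{u'}}\,dP_0\le\frac12\sum_jv_j'(u)^2+Cnh^{-8}+Cn^2h^{-10}.$$
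Integrating $\partial_uL_u$ from $\vartheta$ to $X$, and using Cauchy–Schwarz and (2.13), we obtain
$$\int\frac{(L_\vartheta-L_X)^2}{L_{u'}}\,dP_0\le Z^2\Big\{\frac12\sum_jv_j'(X)^2+Cnh^{-7}(1+|Z|)+Cn^2h^{-10}\Big\}.$$

As a function of $\vartheta\in[-a,a]$, $\tau$ has Lipschitz constant at most $2a+Ch$. Hence $\mathrm{Var}_X\tau\le4a^2(1+Ch^{-2})E_XZ^2$. Also $a^2v_j'(X)^2\le w_j'(\xi(X))^2$. Substituting in (2.15) and applying Lemma 1,
$$\begin{aligned}\Gamma&\le2\sum_jE\big[(E_XZ^2)^2w_j'(\xi(X))^2\big]+O(n/h)+Cn^2h^{-4}\\&=2\sum_j\int pw_j'^2+o(n)+Cn^2h^{-4}.\end{aligned}$$
Together with (2.14), this proves (L). □

**Lemma 4.** *Statement (U) holds.*

**Proof.** Let $\vartheta=\pm(\sum_{j\le J}\theta_j^2)^{1/2}$, with an independent fair sign, and let $\pi$ be its law. Then $\xi=\xi(\vartheta)$. Given $\theta$, the statistic $\sum_{j\le J}Y_j^2$ is noncentral chi-squared. We may therefore represent
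$$S=\sum_{j\le J}Y_j^2-(J-1)=X^2+U$$
as in Lemma 2, with $Z$, $U$, $(\theta,\vartheta)$ and $(Z_j)_{j>J}$ independent.

Put $\hat\xi=(a^2-S)/(2h^4)$. Then
$$\hat\xi-\xi=-\frac{2\vartheta Z+Z^2+U}{2h^4}.$$
Conditionally on $\theta$, this is $O(1/h)$ in every $L^q$, uniformly in $\theta$.

Fix $\kappa\in(1,4s)$, $M>0$ and $\varphi_1,\dots,\varphi_m\in C_c^\infty(0,M)$. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define
$$H(y,t)=\sum_k1_{I_k}(y)\varphi_k(t)+\chi(t-M-y^\kappa),\qquad H_j=H(j/N,\hat\xi),$$
and consider the estimator
$$T=\delta(\sqrt{S_+})+\sum_{j>J}H_j(Y_j^2-1).$$
The term $\chi$ makes $T$ use more coordinates when $\theta$ appears to be far from the sphere of radius $a$.

The error of this estimator is
$$T-\|\theta\|^2=(\delta(X)-\vartheta^2)+G+F-h^{-2}Nb(\hat\xi),$$
where
$$F=\sum_{j>J}H_j(Y_j^2-1-\theta_j^2),\qquad b(t)=\frac{h^2}{N}\sum_{j>J}\{1-H(j/N,t)\}\theta_j^2.$$

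The variable $F$ has mean zero given $(\theta,\vartheta,Z,U)$, and $G$ is orthogonal to $\delta(X)-\vartheta^2$. In the remaining cross term, write $\delta(X)-\vartheta^2=2\vartheta Z+Z^2+1+D$. Integrate the part containing $2\vartheta Z$ by parts, using $\partial_Z\hat\xi=-X/h^4$. Since the prior is least favorable, we obtain
$$R(\Theta,1)\le B(\pi)+E\{G-h^{-2}Nb(\hat\xi)\}^2+EF^2+N\,EV,\tag{2.16}$$
where
$$V=4a^{-2}\vartheta Xb'(\hat\xi)-2h^{-2}(D+Z^2+1)b(\hat\xi).$$

We first show that $\pi$ is nearly least favorable. For $t\ge M+2$, only indices with $(j/N)^\kappa>t-M-1$ contribute to $b$ and its derivatives. So (2.4) gives
$$|b^{(i)}(t)|\le C\xi(1+t_+)^{-2s/\kappa},\qquad i=0,1,2.\tag{2.17}$$
In particular,
$$|b^{(i)}(\hat\xi)|\le C(1+\xi)^{1-2s/\kappa}(1+|\hat\xi-\xi|)^{2s/\kappa}.$$
Since $1-2s/\kappa<1/2$, there is a $q>2$ such that
$$E|b^{(i)}(\hat\xi)|^q\le C(1+E\xi).\tag{2.18}$$
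Furthermore, $EF^2=E\sum_{j>J}H_j^2(2+4\theta_j^2)$, so that
$$\frac{EF^2}{N}\le2\sum_k\Big(|I_k|+\frac1N\Big)E\varphi_k(\hat\xi)^2+2E(\hat\xi-M)_+^{1/\kappa}+Ch^{-2}E\xi.\tag{2.19}$$

By Lemma 2, (2.18) and (2.19), the last three terms of (2.16) total at most $CN(1+\mathcal E(\pi))$. Thus
$$\rho(a)\le R(\Theta,1)\le4a^2+6-h^4\mathcal E(\pi)+CN(1+\mathcal E(\pi)).$$
As $N=o(h^4)$, Lemma 1 shows that $\pi$ is nearly least favorable.

In particular, $\xi$ has limit density $p$. Since $\omega_k\le C\xi$, we may pass to a subsequence along which $(\xi,\omega_1,\dots,\omega_m)$ converges in law. This subsequence does not depend on $M$ or the $\varphi_k$.

We now take limits in (2.16). By (2.18), $E\{h^{-2}Nb(\hat\xi)\}^2=O(N^2h^{-4})=o(N)$. Lemma 2 then gives
$$E\{G-h^{-2}Nb(\hat\xi)\}^2=2\epsilon N+o(N).$$
Since $\kappa>1$ and $E|\hat\xi|$ is bounded, the variables in (2.19) are uniformly integrable. Hence
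$$\limsup\frac{EF^2}{N}\le2\sum_k|I_k|\int p\varphi_k^2+2\int_M^\infty t^{1/\kappa}p.$$

By (2.18) and the $L^2$ bound on $h^{-2}D$, the variables $V$ are uniformly integrable. By (2.17) and Lemma 1,
$$V=4\Big\{b'(\xi)+b(\xi)\frac{p'(\xi)}{p(\xi)}\Big\}+o_P(1).$$
Decompose
$$b(t)=\sum_k|I_k|(1-\varphi_k(t))\omega_k+b_1+b_2(t).$$
Here $b_1=h^2N^{-1}\sum_{j>Ny_m}\theta_j^2$ lies between $0$ and $C_1\xi y_m^{-2s}$. The term $b_2$, which comes from $\chi$, vanishes for $t\le M$. It satisfies $|b_2|+|b_2'|\le C_2\xi$, with $C_2$ independent of $M$. Passing to the limit law,
$$\limsup EV\le4\sum_k|I_k|\int W_k(p-p\varphi_k)'+4C_1y_m^{-2s}\int t|p'|+4C_2\int_M^\infty t(p+|p'|).$$

Insert these estimates in (2.16) and use $B(\pi)\le\rho(a)$. Letting $M\to\infty$ and then minimizing over the $\varphi_k$ gives (2.5). □

## 3 Application

We now apply these results to the second order minimax risk and to other parameter sets. Let $P(\Sigma,\sigma)$ be the minimax risk for estimating $x\in\Sigma$ itself under squared $\ell_2$ loss.

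**Theorem 2.** *Let $\Sigma$ be the ellipsoid (1.4), and let $\sigma\to0$.*

*(i) Suppose that $\alpha_j\sim Aj^{2s}$ with $A,s>0$. Then*
$$R(\Sigma,\sigma)=4\sigma^2-2^{10/3}z_0\,\sigma^{8/3}(1+o(1))$$
*if and only if $s>1/4$.*

*(ii) Suppose that $\alpha_j/\alpha_i\ge c(j/i)^{2s}$ for all $j\ge i$, for some $c>0$ and $s>1/4$. Then*
$$\Delta(\Sigma,\sigma)\asymp\sigma^2P(\Sigma,\sigma).$$

*(iii) Suppose that $\log\alpha_j\sim\gamma j$ with $\gamma>0$. Then*
$$\Delta(\Sigma,\sigma)\sim4\gamma^{-1}\sigma^4\log(1/\sigma).$$

**Proof.** (i) By Lemma 1, the expansion is equivalent to $\Delta_a=o(h^4)$. For $s>1/4$ this follows from Theorem 1.

For $s\le1/4$, take $n=\lfloor ch^4\rfloor$ and $w_j=w_0$. If $c$ is small, then $\sum_{j\le n+1}\alpha_j\le Cc^{3/2}h^6\le a^2$, so (2.3) holds. By (L),
$$\liminf\Delta_a/h^4\ge c\Phi(w_0)-Cc^2,$$
which is positive for small $c$.

(ii) Let $N=\max\{n:n\alpha_n\le a^2\}$. Then $N\to\infty$ and $N=o(h^4)$. Statement (L), with $w_j=w_0$ for $2\le j\le N$, gives $\liminf\Delta_a/N\ge\Phi(w_0)$.

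For $y\ge1$ and $j>Ny$ we have $\alpha_j\ge c(y/2)^{2s}a^2/(2N)$. By (2.6), condition (2.4) holds with $\epsilon=1$. So (U), with $m=0$, gives $\Delta_a=O(N)$.

It remains to note that $P(\Sigma,\sigma)\asymp N\sigma^2$. Projection on the first $N$ coordinates has risk at most $N\sigma^2+1/\alpha_{N+1}\le(2N+1)\sigma^2$. In the other direction, $\Sigma$ contains the cube $[-\sigma,\sigma]^N$, whose minimax risk is a constant multiple of $N\sigma^2$.

(iii) Put $N_0=2\gamma^{-1}\log a$ and fix $0<\eta<1$. Since $\sum_{j\le(1-\eta)N_0}\alpha_j=o(a^2)$, any fixed $w\in\mathcal C$ may be placed on the coordinates $2\le j\le(1-\eta)N_0$. By (L) and (2.2), $\liminf\Delta_a/N_0\ge2(1-\eta)$.

Next take $N=(1+\eta)N_0$. For large $a$ and $j>N$ we have $\alpha_j\ge a^2j^2$. So (2.4) holds with $\epsilon=s=1$ and arbitrarily small $C_1$. Now (U), with $m=0$, gives $\limsup\Delta_a/N_0\le2(1+\eta)$. Let $\eta\to0$. □

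In (i), the nonparametric term $\sigma^{16s/(4s+1)}$ exceeds $\sigma^{8/3}$ whenever $s<1/2$. Nevertheless, the one-dimensional problem determines the second order risk throughout the range $s>1/4$.

In finite dimensions, the shape of the parameter set has no effect up to an error $o(\sigma^4)$.

**Theorem 3.** *Let $\Sigma\subset\mathbb R^d$ be a compact convex set with nonempty interior, symmetric about the origin, with $\max_\Sigma\|x\|=1$. Then, as $\sigma\to0$,*
$$R(\Sigma,\sigma)=\sigma^4\{\rho(1/\sigma)+2(d-1)+o(1)\}.$$

**Proof.** We may assume that $d\ge2$ and, after a rotation, that $(1,0,\dots,0)\in\Sigma$. The set $\Sigma$ contains a centered ball of some radius $c>0$. By convexity, $\Theta$ contains every $(u,\theta')$ with $\|\theta'\|\le c(a-|u|)$.

Since $a-|u|\ge h\xi(u)$, the hypothesis of (L) holds for large $a$, with $n=d-1$ and all $w_j$ equal to any fixed $w\in\mathcal C$. By (2.2), $\liminf\Delta_a\ge2(d-1)$.

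Conversely, draw $\theta$ from a least favorable prior on $\Theta$, and define $\vartheta$, $\pi$ and $S$ as in Lemma 4, with $J=d$. By Lemma 2, the estimator $\delta(\sqrt{S_+})$ gives
$$\rho(a)\le R(\Theta,1)\le B(\pi)+EG^2\le B(\pi)+C(d-1).$$
Hence $\pi$ is nearly least favorable, and $EG^2\to2(d-1)$ by Lemma 2. Since $B(\pi)\le\rho(a)$, it follows that $\limsup\Delta_a\le2(d-1)$. □
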